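# Color Refinement by Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Color refinement partitions the vertices of a graph by repeatedly counting neighbors. Kersting, Mladenov, Garnett, and Grohe showed that it can also be run as a conditional gradient method: clustering the rows of the gradient of a graph matching objective reaches the coarsest equitable partition in a linear number of iterations. We prove this theorem in three short steps, for all real symmetric matrices, from two elementary facts of linear algebra. The same view shows that each update solves its linear subproblem exactly. It also yields corrected versions of two companion claims, on local maxima and on power iterations, which we illustrate on graphs with at most five vertices.

## Introduction

A natural first step in comparing two graphs is to tell apart as many vertices as possible by local information. Color refinement (**CR**) does so by counting: *start with a single class, and keep splitting every class according to how many neighbors its vertices have in each current class.* When nothing splits any more, one has reached the *coarsest equitable partition* (CEP). Equitable partitions correspond closely to doubly stochastic matrices that commute with the adjacency matrix (Ramana, Scheinerman, and Ullman 1994; Godsil 1997), which suggests looking for them by continuous optimization.

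Kersting *et al.* (2014), henceforth KMGG, did this with a conditional gradient (CG) method called CGCR. Their main result, Theorem 2 of their paper, says that CGCR reaches the CEP in a linear number of iterations, and that the gradient may be replaced by a matrix of neighbor counts. They compare rows of the gradient pair by pair and refer to (Grohe et al. 2013) to identify the limit. The ascent of the objective, on which the stopping rule depends, is argued separately from Birkhoff's theorem and convexity. We know of no other proof of the full statement. The closest later works describe refinement by invariant subspaces (Neuberger, Sieben, and Swift 2019; Scholkemper and Schaub 2022). The second gives a short correctness proof, but for an algorithm that keeps the old colors and tests equitability directly, with no gradient or objective. So, how much more does CGCR require?

We show that it requires very little. Clustering the rows of a matrix depends only on its column space, so CGCR iterates a monotone map on subspaces. Its objective is the squared norm of a projection of the adjacency matrix, so Pythagoras' theorem explains the stopping rule.

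The ingredients are known. The Gram factorization of the gradient appears in KMGG's proof, and the subspace language comes from the works just cited. Iterating a monotone map from the bottom is the standard construction of a least fixed point, associated with Kleene and Tarski. The growth of the objective is the energy increment familiar from the regularity lemma (Szemerédi 1978). Our contribution is to observe that together they give the whole theorem.

The next section fixes notation. We then state the main theorem, turn to power iterations, and give small examples. The appendix contains the proofs. The main proof uses none of the later results.

## Undirected Graphs and Partition Spaces

A weighted undirected graph on $\{1,\dots,n\}$ is given by a real symmetric matrix $A$. We write $\operatorname{col}M$ for the column space of $M$, and use $\langle M,N\rangle=\operatorname{tr}(M^TN)$ and the Frobenius norm $\|M\|$.

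We identify a partition of the vertices with its *partition space* $U\subseteq\mathbb R^n$, the set of vectors that are constant on every class. Its dimension is the number of classes, and finer partitions have larger spaces. The smallest partition space is $U_0=\mathbb R\mathbf 1$. The *characteristic matrix* $B$ has the indicator vectors of the classes as columns. The *partition matrix* $D=B(B^TB)^{-1}B^T$ averages over classes. It is doubly stochastic, and it is the orthogonal projection onto $U=\operatorname{col}B$.

For $L\subseteq\mathbb R^n$, let $[L]$ be the smallest partition space containing $L$. It puts $i$ and $j$ in one class exactly when $x_i=x_j$ for all $x\in L$. Thus clustering the equal rows of a matrix $M$ gives $[\operatorname{col}M]$. Following KMGG, we call the resulting characteristic matrix $\mathrm{CharactMat}(M)$.

The entries of $AB$ are the total weights from each vertex to each class. Hence a round of CR takes $U$ to $[U+AU]$. A partition is *equitable* if these totals are constant on classes, that is, if $AU\subseteq U$, or equivalently $DAD=AD$. The CEP is the equitable space contained in all others. Its existence will follow from the proof.

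We need two facts.

- **(Gram)** $\operatorname{col}(YY^T)=\operatorname{col}Y$. Indeed, $YY^Tx=0$ implies $\|Y^Tx\|^2=0$, so the two spaces have the same orthogonal complement.
- **(Pythagoras)** If $D$ is an orthogonal projection, then $\|M\|^2=\|DM\|^2+\|M-DM\|^2$. So $\|DM\|<\|M\|$ unless $DM=M$, and likewise for $MD$.

## Conditional Gradients as Projections

KMGG consider maximizing

$$F(H)=\operatorname{tr}(AHAH^T),\qquad \nabla F(H)=2AHA,$$

over the set $\mathcal D$ of doubly stochastic matrices. For a partition matrix we have $D=D^T=D^2$, so

$$F(D)=\|DAD\|^2,\qquad \nabla F(D)=2(AD)(AD)^T. \tag{1}$$

CGCR starts from the flat matrix and moves to the partition matrix obtained by clustering the gradient. Algs. 1 and 2 are its two forms. They are KMGG's Algorithms 1 and 4, with the counter starting at zero.

**Algorithm 1:** CGCR($A$), gradient form

1. $D^{(0)}:=\frac1n\mathbf 1\mathbf 1^T$ and $k:=0$;
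2. **repeat**
3. $\quad B:=\mathrm{CharactMat}(\nabla F(D^{(k)}))$;
4. $\quad D^{(k+1)}:=B(B^TB)^{-1}B^T$ and $k:=k+1$;
5. **until** $F(D^{(k)})\le F(D^{(k-1)})$;
6. **return** $D^{(k)}$

**Algorithm 2:** CGCR($A$), counting form

1. $B^{(0)}:=\mathbf 1$ and $k:=0$;
2. **repeat**
3. $\quad B^{(k+1)}:=\mathrm{CharactMat}(AB^{(k)})$ and $k:=k+1$;
4. **until** $B^{(k)}$ and $B^{(k-1)}$ have equally many columns;
5. **return** $B^{(k)}$

**Theorem 1** (KMGG's Theorem 2). *For every real symmetric $A$, Algs. 1 and 2 pass through the same partitions as CR, stop at the same iteration, and return the CEP. They take at most $c\le n$ iterations, where $c$ is the number of classes of the CEP.*

Intuitively, both algorithms see only the space $AU$. As the partition gets finer, $DAD$ averages $A$ over smaller blocks and retains more of its norm.

The proof needs no Birkhoff decomposition, Taylor bound, or matrix square root, and it does not assume the correctness of CR. It also covers two points that the original argument passes over. First, both algorithms discard the old colors, so one must show that classes never merge. Second, Alg. 1 stops as soon as $F$ fails to increase, so one must show that this cannot happen early. Convexity would not settle the second point, because $F$ is not convex in general.[^1]

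Eq. (1) also explains why CGCR is a CG method. KMGG introduce the update as an ascent direction. In fact, it solves the linear subproblem exactly.

**Theorem 2.** *Let $D$ be a partition matrix and $D'$ its update in Alg. 1. Let $D^*$ be the partition matrix of the CEP.*

*(a) A matrix $H\in\mathcal D$ maximizes $\langle\nabla F(D),H\rangle$ over $\mathcal D$ if and only if $H_{ij}=0$ whenever $D'_{ij}=0$. Hence $D'$ is a maximizer of largest support, and $D^*$ is stationary: $\langle\nabla F(D^*),H-D^*\rangle\le0$ for all $H\in\mathcal D$.*

*(b) $D^*$ is a local maximum of $F$ on $\mathcal D$ if and only if $A=D^*AD^*$. It is then a global maximum.*

KMGG's Theorem 1 asserts that CGCR always reaches a local maximum. Part (b) shows that this is false as stated, and part (a) proves it with "stationary point" in its place.

[^1]: Take the two disjoint edges $\{1,2\}$ and $\{3,4\}$, and let $u=(1,1,-1,-1)^T$ and $v=(1,-1,0,0)^T$. The direction $uv^T$ is feasible at the flat matrix, and $F(uv^T)=(u^TAu)(v^TAv)=-8$. So the quadratic form $F$ is strictly concave along it.

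## Power Iterations and Invariant Partitions

KMGG derive two variants of Alg. 2. The hashed variant rests on an independent arithmetic fact, their Theorem 3, to which we add nothing. The power iterated variant fits the proof of Theorem 1.

Suppose the weights are nonnegative and the degrees $d=A\mathbf 1$ are positive. Let $C=\operatorname{diag}(d)$, and let $W=AC^{-1}$ be the random walk matrix acting on distributions written as columns. Fix $0<\alpha<1$. Starting from a preference vector $v$, performing $l$ steps of $x\mapsto\alpha Wx+(1-\alpha)v$ gives $p_l(W)v$, where

$$p_l(t)=(\alpha t)^l+(1-\alpha)\sum_{i=0}^{l-1}(\alpha t)^i,\qquad p_\infty(t)=\frac{1-\alpha}{1-\alpha t}.$$

The case $l=\infty$ is personalized PageRank. For fixed $l$, the algorithm PICGCR is Alg. 2 with $p_l(W)B^{(k)}$ in place of $AB^{(k)}$. Normalizing the columns of $B^{(k)}$ would not change the clustering.

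**Theorem 3.** *Let the graph be connected. If $l=\infty$, or $l$ is odd, or $l$ is sufficiently large in terms of $A$ and $\alpha$, then PICGCR returns the CEP in at most $c$ iterations.*

That PageRank with class-wise constant preferences is constant on the classes of the CEP goes back to Boldi *et al.* (2006). KMGG's Theorem 4 states convergence without conditions on the graph or on $l$. As we see next, neither condition can simply be dropped.

## Illustration on Small Graphs

**One edge.** The doubly stochastic matrices are $H=tI+(1-t)A$ with $0\le t\le1$, and $F(H)=2t^2+2(1-t)^2$. CGCR returns $t=\frac12$. This is the CEP, but it is the unique *minimum* of $F$.

**An edge and a disjoint triangle.** Here $W\mathbf 1=\mathbf 1$. So PICGCR stops with one class for every $l$ and $\alpha$, whereas the CEP has two.

**The path on five vertices.** Here $d=(1,2,2,2,1)^T$ and $(W+W^2)\mathbf 1=\frac54d$. For $\alpha=\frac12$, the matrix $p_2(W)=\frac12I+\frac14(W+W^2)$ sends $\mathbf 1$ to $\frac12\mathbf 1+\frac5{16}d$ and fixes $d$. So with $l=2$, PICGCR stops at the two degree classes, whereas the CEP has three.

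The last two examples do not affect KMGG's experiments, which combine each power iteration step with a hashed round of CR.

## Conclusions

The convergence of CGCR comes down to one equality of column spaces, one monotone map, and one chain of norm inequalities. This view also identifies all solutions of the linear subproblems and decides when the output is a local maximum. For power iterations, it reduces correctness to a comparison of invariant subspaces, and the same comparison may be useful for other graph filters.

## Appendix

**Proof of Theorem 1:**

*Step 1: both algorithms iterate one map.* Let $U$ have characteristic matrix $B$ and partition matrix $D$. By (1) and (Gram),

$$\operatorname{col}\nabla F(D)=\operatorname{col}(AD)=AU=\operatorname{col}(AB).$$

So both algorithms compute $U_k=T^k(U_0)$, where $T(U)=[AU]$.

*Step 2: the map is monotone.* Since $T$ preserves inclusions and every partition space $X$ contains $U_0$, we have $U_k\subseteq T^k(X)$. Taking $X=U_1$ gives $U_k\subseteq U_{k+1}$. Hence $U_{k+1}=[U_k+AU_k]$, which is a round of CR. Taking $X$ equitable, so that $T(X)\subseteq X$, gives $U_k\subseteq X$. Hence any equitable $U_k$ is the CEP.

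*Step 3: both stopping rules detect equitability.* If $U_k$ is equitable, then $U_{k+1}=U_k$ and both algorithms stop. Otherwise $U_{k+1}$ contains $AU_k$ while $U_k$ does not, so the dimension grows and Alg. 2 continues. In this case let $D$ and $D'$ be the projections onto $U_k$ and $U_{k+1}$. Since $D'$ fixes the vectors of $U_k$ and of $AU_k$, we have $DAD\ne AD=(D'AD')D$. By (1) and (Pythagoras),

$$F(D)=\|DAD\|^2<\|AD\|^2\le\|D'AD'\|^2=F(D'),$$

so Alg. 1 continues too. The dimension cannot grow forever, so there is a first equitable $U_r$. Both algorithms return it after $r+1\le\dim U_r=c$ iterations. ∎

**Proof of Theorem 2:** (a) Let $y_1,\dots,y_n$ be the rows of $AD$. By Step 1, $D'_{ij}>0$ exactly when $y_i=y_j$. By (1), $\nabla F(D)_{ij}=2\langle y_i,y_j\rangle$. Since the rows and columns of $H\in\mathcal D$ sum to one,

$$\langle\nabla F(D),I-H\rangle=\sum_{i,j}H_{ij}\|y_i-y_j\|^2\ge0.$$

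Thus $I$ is a maximizer, and $H$ is one exactly when $H_{ij}=0$ whenever $y_i\ne y_j$. Stationarity follows because $D^*$ is its own update.

(b) Write $D=D^*$ and $Q=I-D$. Equitability gives $QAD=0$, and transposing gives $DAQ=0$. Hence $QAQ=A-DAD$. For $0\le t\le1$, the matrix $D+tQ=(1-t)D+tI$ lies in $\mathcal D$, and

$$F(D+tQ)=F(D)+t^2\|A-DAD\|^2.$$

So $D$ is not a local maximum unless $A=DAD$. If $A=DAD$, then for every $H\in\mathcal D$,

$$F(H)=\langle AH,HA\rangle\le\|AH\|\,\|HA\|\le\|A\|^2=F(D).$$

The last inequality holds because Jensen's inequality gives $\|Hx\|^2\le\sum_{i,j}H_{ij}x_j^2=\|x\|^2$, and likewise for $H^T$. ∎

**Proof of Theorem 3:** The parts of the proof of Theorem 1 that concern Alg. 2 apply to any square matrix. So, with $R=p_l(W)$, PICGCR returns the smallest $R$-invariant partition space, in at most as many iterations as that space has classes. It remains to show that $R$, $W$ and $A$ leave the same partition spaces invariant.

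*From $R$ to $W$.* The matrix $W$ is column stochastic and similar to the symmetric matrix $C^{-1/2}AC^{-1/2}$. It is therefore diagonalizable, with eigenvalues in $[-1,1]$. We claim that $p_l$ takes distinct values at distinct eigenvalues. This holds for $l=\infty$, since $p_\infty$ is strictly increasing on $[-1,1]$. It holds for large $l$, since $p_l\to p_\infty$ there and the spectrum is finite. For odd $l$, put $s=\alpha t\in(-1,1)$ and write

$$p_l(t)=\alpha s^l+(1-\alpha)q(s),\qquad q(s)=\sum_{i=0}^{l}s^i=\frac{1-s^{l+1}}{1-s}.$$

The sum shows that $q$ increases for $s\ge0$. The quotient shows it for $s\le0$, where the positive numerator increases and the positive denominator decreases. As $s^l$ is strictly increasing, the claim follows. By Lagrange interpolation, each of $R$ and $W$ is now a polynomial in the other, so they have the same invariant subspaces.

*From $W$ to $A$.* If a partition space $U$ contains $d$, then $C^{-1}U=U$ and so $WU=AU$. It thus suffices to show that invariance under either matrix forces $d\in U$. If $AU\subseteq U$, then $d=A\mathbf 1\in U$. If $WU\subseteq U$, then $I-W$ maps $U$ into its proper subspace $U\cap\mathbf 1^\perp$, so $Wx=x$ for some nonzero $x\in U$. The vector $z=C^{-1}x$ satisfies $Az=Cz$, whence

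$$0=z^T(C-A)z=\tfrac12\sum_{i,j}A_{ij}(z_i-z_j)^2.$$

By connectivity $z$ is constant. So $x$ is a nonzero multiple of $d$, and $d\in U$. ∎
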